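# Dynamic Factor Models with Infinite-Dimensional Factor Space: Structural Shocks from a Fixed Number of Periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Available estimators of the common shocks of the Generalized Dynamic Factor Model require both the number $n$ of series and the number $T$ of periods to diverge, and determine the shocks only up to a rotation. We show that both limitations disappear in the rational model of Forni, Hallin, Lippi and Zaffaroni when its coefficients are generic in the cross-section. Each shock is identified up to scale and labelling. No impact, long-run or sign restrictions are needed, and the shocks need not be white, mutually orthogonal or non-Gaussian. We construct a one-sided estimator of the individual shocks that converges at the optimal rate $n^{-1/2}$ whenever $T$ exceeds an explicit constant, whether $T$ is fixed or diverges. The idiosyncratic components may be weakly cross-dependent and may have stationary, unit-specific serial dependence of unknown form. The result is due to the heterogeneity that makes the factor space infinite-dimensional, and it fails when that heterogeneity is removed.

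JEL subject classification: C32, C33, C38.

Key words and phrases: Generalized dynamic factor models. Identification of structural shocks. Fixed-$T$ asymptotics. One-sided estimation.

## 1 Introduction

The subject of this paper is the recovery of the common shocks in the *Generalized Dynamic Factor Model* (GDFM) of Forni et al. (2000) and Forni and Lippi (2001). We use the rational specification of Forni, Hallin, Lippi and Zaffaroni (2015, 2017), henceforth FHLZ:

$$x_{it}=\chi_{it}+\xi_{it}=\frac{c_{i1}(L)}{d_{i1}(L)}u_{1t}+\cdots+\frac{c_{iq}(L)}{d_{iq}(L)}u_{qt}+\xi_{it},\qquad i\in\mathbb N,\ t\in\mathbb Z. \tag{1.1}$$

The polynomials $c_{if}$ and $d_{if}$ have degrees at most $s_1$ and $s_2$, with $s_2\ge1$, and $x_{it}$ is observed for $i\le n$ and $1\le t\le T$. The leading case is

$$x_{it}=\sum_{f=1}^q a_{if}(1-\alpha_{if}L)^{-1}u_{ft}+\xi_{it}, \tag{1.2}$$

with coefficients drawn from a density. This is the motivating example of FHLZ for $q=1$ and their first Monte Carlo design for $q=2$. Its common components at a given date span an infinite-dimensional space, so that it has no static representation.

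FHLZ start from a spectral estimator with lag window $B_T$ and estimate the shocks at the rate

$$\max\left(n^{-1/2},\sqrt{T^{-1}B_T\log B_T}\right). \tag{1.3}$$

An orthogonal matrix remains undetermined and has to be fixed by economic restrictions, as in Forni et al. (2009). Later work has supplied limit distributions (Barigozzi et al., 2024), one-sided representations without rationality (Gersing, 2024a), time-domain estimators for a finite-dimensional version (Gersing, 2024b), and rates under long memory (Wen and Hurvich, 2026). The estimators in this literature need $T\to\infty$, and they do not determine the rotation.

Fixed-$T$ results exist for static models. There, principal components require idiosyncratic components that are, on average, serially uncorrelated and homoskedastic (Bai, 2003, Theorem 4). Fortin et al. (2023) remove homoskedasticity. These results concern the span of the static factors, not the shocks.

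We prove the following for coefficients that are generic in the cross-section.

(I) *There is no rotation problem.* The common components determine each shock in (1.1) up to scale and labelling. They also determine $q$, $s_1$ and $s_2$. Given those integers, few periods are needed: in (1.2), six for $q=1$ and thirty for $q=2$ (Propositions 2 and 3).

(II) *The second term in (1.3) can be removed.* There is an explicit $T_0=T_0(q,s_1,s_2)$ such that a finite one-sided filter, computed from the first $T_0$ periods, estimates each shock at every later date with error $O_{\rm P}(n^{-1/2})$. This is our main result, Proposition 7. It holds for fixed $T$, when neither the filter of a given unit nor its idiosyncratic autocovariances can be estimated consistently. The rate cannot be improved even if all the filters are known.

The starting point is elementary. In (1.2) with $q=1$ we have $\chi_{it}=\alpha_i\chi_{i,t-1}+a_iu_t$. Hence, for any three dates, the determinant with rows $(\chi_{it},\chi_{i,t-1},u_t)$ vanishes. This is a linear equation for the shocks in which the coefficients of unit $i$ do not appear. Three further steps lead to an estimator.

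(i) We construct a difference operator that removes every stationary idiosyncratic component from cross-sectional moments of any order.

(ii) We prove that, for almost every path of the shocks, a matrix of differenced moments has a one-dimensional null space. Thus the rank condition on which estimation rests follows from the assumptions on the model.

(iii) At a root of $d_{if}$, only the response to shock $f$ has a pole. Aggregated over the units, this fact gives an eigenvalue problem that separates the shocks.

Some of these ideas have antecedents in signal processing. Treating the input of a multichannel system as an unknown deterministic sequence appears in Xu et al. (1995) and, for one input and rational channels, in Venkatesan et al. (1998). The elimination in Proposition 2 is a version of their cross-relations. Those methods identify each channel, and on a record of fixed length they are exact only without noise. Step (i) extends the covariance differencing of Paulraj and Kailath (1986) to higher moments. We also use the subspace intersection of van der Veen et al. (1997) and the diagonalization of Leurgans et al. (1993). Separation of signals by their poles goes back to Prony's method; see De Lathauwer (2011). In econometrics, the closest approaches to (I) use heteroskedasticity (Rigobon, 2003) or non-Gaussianity (Gouriéroux et al., 2017). Ours also applies to i.i.d. Gaussian shocks.

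The results have a price. We require more idiosyncratic moments than FHLZ, and a density for the shocks. The estimator takes $q,s_1,s_2$ as known and uses high-order sample moments. Our value of $T_0$ is crude: it grows exponentially with $qs_2$ and equals 8664 for (1.2) with $q=1$. Result (II) establishes which rate is attainable, and we make no claim about finite-sample performance.

Section 2 contains the assumptions and the identification results, Section 3 the estimator and its asymptotics. Section 4 discusses the scope of the results and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Assumptions

### 2.1 Common and idiosyncratic components

Let $\mathbf u_t=(u_{1t}\cdots u_{qt})'$, and set

$$p=qs_2,\qquad s=s_1+(q-1)s_2,\qquad \kappa=s+1.$$

**Assumption 1** *$\sup_t E\|\mathbf u_t\|^2<\infty$. For every $t$, the conditional distribution of $\mathbf u_t$ given $\mathbf u_{t-1},\mathbf u_{t-2},\dots$ has a Lebesgue density.*

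The shocks may be serially dependent, mutually dependent and non-stationary.

Normalize $d_{if}(0)=1$ and collect the remaining coefficients of unit $i$ in $\vartheta_i\in\mathbb R^{q(s_1+s_2+1)}$. To a parameter $\vartheta$ we associate

$$\mathbf b(z)=\Big(\frac{c_1(z)}{d_1(z)}\ \cdots\ \frac{c_q(z)}{d_q(z)}\Big),\qquad D=d_1\cdots d_q,\qquad \mathbf N=D\mathbf b,\qquad \chi_t(\vartheta)=\mathbf b(L)\mathbf u_t .$$

Thus $D$ has degree at most $p$, and $\mathbf N=(N_1\cdots N_q)$ is a polynomial row of degree at most $s$. A subscript $i$ on $\mathbf b$, $D$ or $\mathbf N$ refers to $\vartheta_i$.

**Assumption 2** *The $\vartheta_i$ are non-random. For some $\phi>1$ and $B>0$, they belong to the compact set $\Theta$ on which the roots of each $d_f$ have modulus at least $\phi$ and the coefficients of each $c_f$ are bounded by $B$.*

Fix $\rho\in(1/\phi,1)$. The $k$-th coefficient of $\mathbf b(z)$ is $O(\rho^k)$ uniformly on $\Theta$. Hence $\chi_t(\vartheta)$ is continuous in $\vartheta$, and

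$$|\chi_t(\vartheta)|\le C\bar u_t,\qquad \bar u_t=1+\sum_{k\ge0}\rho^k\|\mathbf u_{t-k}\|,\qquad \sup_tE\bar u_t^2<\infty.$$

Here and below $C$ denotes a constant that may change from line to line.

**Assumption 3** *Genericity in the cross-section. For every non-zero real polynomial $g$,*

$$\liminf_{n\to\infty}n^{-1}\sum_{i=1}^n g(\vartheta_i)^2>0 .$$

Let $\mu_n$ be the empirical distribution of $\vartheta_1,\dots,\vartheta_n$. Assumption 3 says that no weak limit point of $\mu_n$ is concentrated on the zeros of a non-zero polynomial. It holds for almost every i.i.d. sequence drawn from a distribution with a non-zero absolutely continuous part. In particular, any fraction of the units smaller than one may have lower degrees, common roots or zero loadings.

**Assumption 4** *The array $\{\xi_{it}\}$ is independent of $\{\mathbf u_t\}$. Moreover:*

*(i) each process $\{\xi_{it},t\in\mathbb Z\}$ is strictly stationary with mean zero, and $\sup_iE|\xi_{it}|^{4p+8}<\infty$;*

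*(ii) for all $n$, all $k\le 2p+4$, all dates $t_1,\dots,t_k$ and all constants $|g_i|\le1$,*

$$\operatorname{var}\Big(\sum_{i=1}^n g_i\,\xi_{it_1}\cdots\xi_{it_k}\Big)\le Cn .$$

For independent units, (ii) follows from (i), so that serial dependence is unrestricted. The next proposition covers the cross-correlated linear processes of FHLZ, when the coordinates of their innovations are independent.

**Proposition 1** *Let $\xi_{it}=\sum_{j\ge1}\sum_{k\ge0}\beta_{ij,k}\eta_{j,t-k}$. Let the $\eta_{jt}$ be mutually independent, identically distributed over $t$, with mean zero and uniformly bounded moments of order $4p+8$. Suppose that $|\beta_{ij,k}|\le B_{ij}\varrho^k$, where $\varrho<1$ and $(B_{ij})$ has bounded row and column sums. Then (i) and (ii) of Assumption 4 hold.*

PROOF. Part (i) follows from Minkowski's inequality. Now replace $\eta_{jt}$ by an independent copy. By telescoping and Hölder's inequality, $\xi_{it_1}\cdots\xi_{it_k}$ changes in $L^2$ norm by at most $CB_{ij}\sum_{l:t_l\ge t}\varrho^{t_l-t}$. The Efron–Stein inequality (Steele, 1986) bounds a variance by half the sum of the mean squared changes. The variance in (ii) is therefore at most

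$$C\sum_j\Big(\sum_{i\le n}B_{ij}\Big)^2\le C\sum_{i\le n}\sum_jB_{ij}\le Cn.\qquad\square$$

### 2.2 Identification of the shocks

A *monomial* matrix is the product of a permutation matrix and a non-singular diagonal matrix. Let

$$T_1=2p+q+q(q+2)(p+s).$$

**Proposition 2** *Under Assumptions 1 through 3, the following holds for almost every path of the shocks.*

*(i) Let $T\ge T_1$. Suppose that $\chi_{it}=\tilde{\mathbf b}_i(L)\tilde{\mathbf u}_t$ for all $i$ and $1\le t\le T$. Here the $\tilde{\mathbf b}_i$ are any filters of the form (1.1) with the same $q,s_1,s_2$, and $\tilde{\mathbf u}_t$ is any sequence for which the series converge absolutely. Then, for a constant monomial matrix $\mathbf C$,*

$$\tilde{\mathbf b}_i=\mathbf b_i\mathbf C\quad(i\in\mathbb N),\qquad \tilde{\mathbf u}_t=\mathbf C^{-1}\mathbf u_t\quad(p<t\le T).$$

*(ii) If a second representation with orders $\tilde q,\tilde s_1,\tilde s_2$ satisfies Assumptions 1 through 3 and holds for all $t\ge1$, then $(\tilde q,\tilde s_1,\tilde s_2)=(q,s_1,s_2)$.*

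PROOF. For any $d$, consider the square matrix with rows $(\mathbf u_t'\cdots\mathbf u_{t-d}')$, taken over $q(d+1)$ consecutive dates. It is a permutation matrix when the shocks are $q$ suitably placed unit impulses, $d+1$ periods apart. Its determinant is thus a non-zero polynomial, and by Assumption 1 all such matrices are almost surely non-singular.

The rows $\mathbf b_i$ span $\mathbb R(z)^q$ over the field $\mathbb R(z)$. Otherwise $\mathbf N_i\mathbf a=0$ for all $i$ and some polynomial column $\mathbf a\ne0$, contrary to Assumption 3.

(i) Applying $D_i(L)\tilde D_i(L)$ to both representations gives

$$\tilde D_i(L)\mathbf N_i(L)\mathbf u_t=D_i(L)\tilde{\mathbf N}_i(L)\tilde{\mathbf u}_t,\qquad 2p<t\le T. \tag{2.1}$$

Choose among the $\tilde{\mathbf b}_i$ a basis of their span over $\mathbb R(z)$, and add any further unit. By Cramer's rule these units satisfy a relation $\sum w_iD_i\tilde{\mathbf N}_i=0$. The $w_i$ are polynomials of degree at most $q(p+s)$, and that of the added unit is non-zero.

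The row $\sum w_i\tilde D_i\mathbf N_i$ has degree at most $d=(q+1)(p+s)$. By (2.1), it annihilates $\mathbf u_t$ at $T-2p-q(p+s)\ge q(d+1)$ consecutive dates. It is therefore zero. Hence each $\mathbf b_i$ is expressed through the basis units with the same coefficients as $\tilde{\mathbf b}_i$. Since the $\mathbf b_i$ span $\mathbb R(z)^q$, we obtain $\tilde{\mathbf b}_i=\mathbf b_i\mathbf C(z)$ for an invertible rational matrix $\mathbf C(z)$.

Call $i$ typical if all $c_{if}$ and $d_{if}$ have maximal degree, and their roots are distinct from one another and from the zeros and poles of the non-zero entries of $\mathbf C$. There is a polynomial $g\ne0$ such that $i$ is typical whenever $g(\vartheta_i)\ne0$. Thus typical units exist.

For a typical unit, $\tilde b_{ih}=\sum_fb_{if}C_{fh}$ has a pole at each root of each $d_{if}$ for which $C_{fh}\neq0$. As it has at most $s_2$ poles, each column of $\mathbf C$ has exactly one non-zero entry. No cancellation occurs in $\tilde b_{ih}=c_{if}C_{fh}/d_{if}$, so the degree bounds force this entry to be constant.

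For typical units we now have $\tilde D_i=D_i$, and therefore $\mathbf N_i(L)(\mathbf u_t-\mathbf C\tilde{\mathbf u}_t)=0$ for $p<t\le T$. The left-hand side is a polynomial in $\vartheta_i$ whose product with $g$ vanishes at every $\vartheta_i$. So it vanishes identically. Taking $\mathbf N$ equal to a constant unit row gives $\mathbf u_t=\mathbf C\tilde{\mathbf u}_t$.

(ii) With arbitrarily many dates, the same elimination gives $q\le\tilde q$, and by symmetry $q=\tilde q$. Counting poles gives $s_2\le\tilde s_2$, hence equality. Then $\mathbf C$ has one non-zero entry per column, and counting zeros gives $s_1\le\tilde s_1$, hence equality. $\square$

A rotation of the shocks does produce another rational representation. But its degrees are larger, and responses to different shocks share their poles. Proposition 2 says that there is only one *generic* representation.

For Gaussian idiosyncratic components, the same number of periods suffices for identification from the observations.

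**Proposition 3** *Let Assumptions 1 through 3 hold, with $\mu_n\to\mu$ and $T\ge T_1$. Let $(\xi_{i1}\cdots\xi_{iT})$ be i.i.d. $N(0,\boldsymbol\Sigma)$, independent of the shocks, with $\boldsymbol\Sigma$ unrestricted. For almost every path of the shocks, the limiting cross-sectional distribution of $(x_{i1}\cdots x_{iT})$ determines $\mathbf u_{p+1},\dots,\mathbf u_T$ up to a monomial matrix, without knowledge of $\mu$ or $\boldsymbol\Sigma$.*

PROOF. That distribution is the convolution of $N(0,\boldsymbol\Sigma)$ with the compactly supported law of $(\chi_1(\vartheta)\cdots\chi_T(\vartheta))$ under $\mu$. Its cumulant generating function at $\lambda\mathbf a$, divided by $\lambda^2$, tends to $\mathbf a'\boldsymbol\Sigma\mathbf a/2$ as $\lambda\to\infty$. So both factors of the convolution are determined.

Take a dense sequence in the support of $\mu$. Any observationally equivalent model must reproduce the corresponding trajectories. No non-zero polynomial vanishes on the whole sequence, and this is the only consequence of Assumption 3 used in Proposition 2(i). $\square$

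## 3 Estimation: asymptotics

We return to the general idiosyncratic components of Assumption 4 and use the following notation.

(i) $m=\kappa2^{2p+1}$, $r=qm$, $J=(p+1)(r+1)$, $G=3m(J+1)$, and

$$T_0=(J+q)G.$$

(ii) For $0\le j\le p$ and $0\le a\le r$, let $n_{ja}=1+a+j(r+1)$. We use the sets of dates

$$\tau_j=\{n_{ja}G:0\le a\le r\},\qquad \tau=\{JG+1,\dots,T_0\}.$$

(iii) $\mathbf U_t=(\mathbf u_t'\cdots\mathbf u_{t-m+1}')'\in\mathbb R^r$.

(iv) Since scale is not identified, our target is $\mathbf u^\circ_t$, with coordinates $u^\circ_{ft}=u_{ft}/\sigma_f$, where $\sigma_f^2=|\tau|^{-1}\sum_{t\in\tau}u_{ft}^2$.

(v) We write $\boldsymbol\epsilon_{nt}=O_{\rm U}(n^{-1/2})$ if $\|\boldsymbol\epsilon_{nt}\|\le n^{-1/2}Z_nY_{nt}$ for all $t\ge2m$, where $Z_n=O_{\rm P}(1)$ and $\sup_{n,t}EY_{nt}^2<\infty$. This implies that $\boldsymbol\epsilon_{nt}=O_{\rm P}(n^{-1/2})$ along any sequence of dates. It also implies that $T^{-1}\sum_{t=2m}^T\|\boldsymbol\epsilon_{nt}\|^2=O_{\rm P}(n^{-1})$ for any $T=T(n)$.

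Estimators are set to zero whenever their construction is not defined.

### 3.1 Estimation of the moments of the $\chi$'s

Let $L_j$ be the lag operator acting on the date $t_j$. For a polynomial $P$ in $k$ variables and a probability measure $\mu$ on $\Theta$, define

$$\hat{\mathcal M}[P](t_1,\dots,t_k)=P(L_1,\dots,L_k)\,\frac1n\sum_{i=1}^nx_{it_1}\cdots x_{it_k},$$

$$\mathcal M_\mu[P](t_1,\dots,t_k)=P(L_1,\dots,L_k)\int\chi_{t_1}(\vartheta)\cdots\chi_{t_k}(\vartheta)\,d\mu(\vartheta).$$

Our difference operator is the symmetric polynomial

$$\Pi_k(z_1,\dots,z_k)=\prod_{S\subseteq\{1,\dots,k\},\ |S|\ge2}\Big(1-\prod_{j\in S}z_j^{\kappa}\Big). \tag{3.1}$$

It has degree $\kappa(2^{k-1}-1)$ in each variable.

**Proposition 4** *Under Assumptions 1, 2 and 4, if $k\le2p+4$ and $P$ is a multiple of $\Pi_k$, then*

$$E\Big[\big(\hat{\mathcal M}[P]-\mathcal M_{\mu_n}[P]\big)^2(t_1,\dots,t_k)\ \Big|\ \{\mathbf u_t\}\Big]\le C n^{-1}\,\bar u_{t_1}^2\cdots\bar u_{t_k}^2,$$

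*where $C$ depends on $P$ but not on $n$ or the dates.*

PROOF. Expand

$$\prod_jx_{it_j}=\sum_S\ \prod_{j\in S}\xi_{it_j}\prod_{j\notin S}\chi_{it_j}.$$

The term $S=\emptyset$ gives $\mathcal M_{\mu_n}[P]$. The terms with $|S|=1$ have conditional mean zero. For $|S|\ge2$, stationarity implies that the conditional mean is unchanged when all the dates in $S$ are shifted together. It is therefore annihilated by the factor of (3.1) indexed by $S$.

The conditional variance of each of the finitely many terms is bounded by Assumption 4(ii), with weights proportional to products of lagged common components, and by $|\chi_{i,t-l}|\le C\rho^{-l}\bar u_t$. $\square$

### 3.2 The rank of the moment matrix

Let $V(z_0,\dots,z_p)=\det(z_j^l)_{j,l=0}^p$ be the Vandermonde determinant, and set

$$\Phi=\Pi_{2p+2}(z_0,\dots,z_p,z_0^*,\dots,z_p^*)\,V(z_0,\dots,z_p)\,V(z_0^*,\dots,z_p^*).$$

Let $\hat{\mathbf M}_t$ be the matrix with entries $\hat{\mathcal M}[\Phi](t,t_1,\dots,t_p,t_0^*,\dots,t_p^*)$. Its rows are indexed by $(t_1,\dots,t_p)\in\tau_1\times\dots\times\tau_p$, and its columns by $(t^*_0,\dots,t^*_p)\in\tau^{p+1}$. Stacking the matrices $\hat{\mathbf M}_t$, $t\in\tau_0$, gives a matrix $\hat{\mathbf M}$ with $(r+1)^{p+1}$ rows. Define $\mathbf M_t(\mu)$ and $\mathbf M(\mu)$ in the same way from $\mathcal M_\mu[\Phi]$.

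As $\tau_j$ has $r+1$ elements, there is a unit vector $\mathbf w_j=(w_{jt})_{t\in\tau_j}$ such that $\sum_{t\in\tau_j}w_{jt}\mathbf U_t=0$. Put $\mathbf w=\mathbf w_1\otimes\dots\otimes\mathbf w_p$.

**Proposition 5** *Under Assumptions 1 through 3:*

*(i) For every $\mu$ and $t$, $\mathbf M_t(\mu)'\mathbf w=\mathbf K(\mu)\mathbf U_t$, where $\mathbf K(\mu)$ does not depend on $t$ and is weakly continuous in $\mu$.*

*(ii) Let $\mu$ be a limit point of $\mu_n$. Almost surely, the left null space of $\mathbf M(\mu)$ is spanned by $\mathbf w_0\otimes\mathbf w$, each family $\{\mathbf U_t,t\in\tau_j\}$ spans $\mathbb R^r$, and $\mathbf K(\mu)$ has rank $r$.*

See Appendix B for the proof.

### 3.3 Estimation of the space of the shocks

**Step 1.** Take a unit eigenvector of $\hat{\mathbf M}\hat{\mathbf M}'$ for the smallest eigenvalue. Arrange it as an $(r+1)\times(r+1)^p$ matrix, and let $\hat{\mathbf w}$ be the first right singular vector of that matrix. Set

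$$\hat{\mathbf F}_t=\hat{\mathbf P}'\hat{\mathbf M}_t'\hat{\mathbf w},$$

where $\hat{\mathbf P}$ contains the first $r$ orthonormal eigenvectors of $\sum_{t\in\tau_0}\hat{\mathbf M}_t'\hat{\mathbf w}\hat{\mathbf w}'\hat{\mathbf M}_t$.

**Step 2.** Let $\hat{\mathbf X}_t=(\hat{\mathbf F}_{t-m+1}'\ \hat{\mathbf F}_t')'$. Let the rows of $(\hat{\mathbf A}\ \hat{\mathbf A}^*)$, with both blocks $q\times r$, be orthonormal eigenvectors of $\sum_{t\in\tau}\hat{\mathbf X}_t\hat{\mathbf X}_t'$ for its $q$ smallest eigenvalues. Set

$$\hat{\mathbf v}_t=\hat{\mathbf A}\hat{\mathbf F}_t.$$

Step 1 estimates an invertible transformation of $\mathbf U_t$. Step 2 extracts the only block that $\mathbf U_{t-m+1}$ and $\mathbf U_t$ have in common.

**Proposition 6** *Under Assumptions 1 through 4, there are $q\times q$ matrices $\mathbf H_n$, with $\mathbf H_n$ and $\mathbf H_n^{-1}$ bounded in probability, such that $\hat{\mathbf v}_t=\mathbf H_n\mathbf u_t+O_{\rm U}(n^{-1/2})$.*

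See Appendix C for the proof.

### 3.4 Estimation of the individual shocks

If $\zeta$ is a root of $d_f$, every entry of $\mathbf N(\zeta)$ other than the $f$-th vanishes. Hence $\mathbf N(\zeta)\mathbf B\mathbf N(\zeta)'$ depends only on the diagonal of $\mathbf B$. We estimate a quadratic form in $\mathbf B$ that aggregates this information over the units.

Let $\hat{\mathbf V}$ have rows $(\hat{\mathbf v}_t'\cdots\hat{\mathbf v}_{t-6m+1}')$, $t\in\tau$, and put $\hat{\mathbf R}=\mathbf I-\hat{\mathbf V}(\hat{\mathbf V}'\hat{\mathbf V})^{-1}\hat{\mathbf V}'$. Let $\hat{\mathbf a}_{fl}$ be the column of $\hat{\mathbf V}(\hat{\mathbf V}'\hat{\mathbf V})^{-1}$ corresponding to coordinate $f$ and lag $l$.

With $\mathbf y=(y_1,\dots,y_4)$, $\mathbf z=(z_1,\dots,z_p)$, $\mathbf z^*=(z_1^*,\dots,z_p^*)$ and $\psi_a(\mathbf z)=\sum_kz_k^a$, define

$$\Psi_{a,b}=\Pi_{2p+4}(\mathbf y,\mathbf z,\mathbf z^*)\,\Pi_{2p}(\mathbf z,\mathbf z^*)\,\psi_a(\mathbf z)\psi_b(\mathbf z)\,V(y_1,\mathbf z)V(y_2,\mathbf z^*)\prod_{k=1}^p(z_k-y_3)(z_k^*-y_4).$$

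For a symmetric $q\times q$ matrix $\mathbf B$, set

$$\hat Q(\mathbf B)=\sum B_{f_1f_2}B_{f_3f_4}\prod_{c=1}^4\hat a_{f_cl_c}(\bar t_c)\prod_{k=1}^p\hat R(t_k,t_k^*)\ \hat{\mathcal M}[\Psi_{j+l_1+l_2,\,j+l_3+l_4}](\bar{\mathbf t},\mathbf t,\mathbf t^*). \tag{3.2}$$

The sum is over $0\le j<p$, $1\le f_c\le q$, $0\le l_c\le s$, and all dates $\bar t_c,t_k,t_k^*$ in $\tau$. Let $\hat{\mathcal Q}$ be the self-adjoint operator on symmetric matrices such that $\hat Q(\mathbf B)=\operatorname{tr}(\mathbf B\,\hat{\mathcal Q}(\mathbf B))$, and let

$$\hat{\mathcal E}=\{\hat{\mathcal Q}(\mathbf B):\operatorname{tr}\mathbf B^2\le1\}.$$

**Step 3.** Choose $\hat{\mathbf S}_2\in\hat{\mathcal E}$ to maximize the smallest eigenvalue. Then choose $\hat{\mathbf S}_1\in\hat{\mathcal E}$ to maximize the smallest spacing between the eigenvalues of $\hat{\mathbf S}_1\hat{\mathbf S}_2^{-1}$. Let $\hat{\mathbf g}_1,\dots,\hat{\mathbf g}_q$ be unit right eigenvectors of this last matrix, with $\hat{\mathbf g}_1=1$ if $q=1$. Define $\hat u_{ft}$ as $\hat{\mathbf g}_f'\hat{\mathbf v}_t$, rescaled to have unit mean square over $\tau$.

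The polynomial $\Phi$ has degree less than $2m$ in $z_0$. Therefore

$$\hat{\mathbf u}_t=\frac1n\sum_{i=1}^n\hat{\mathbf k}_i(L)x_{it},$$

where the $\hat{\mathbf k}_i(L)$ are polynomial filters of degree less than $2m$, computed from the first $T_0$ periods only. Our main result follows.

**Proposition 7** *Under Assumptions 1 through 4, there are signed permutation matrices $\boldsymbol\Lambda_n$ such that*

$$\hat{\mathbf u}_t=\boldsymbol\Lambda_n\mathbf u_t^\circ+O_{\rm U}(n^{-1/2}).$$

*In particular, as $n\to\infty$ with $T\ge T_0$ either fixed or diverging at any rate,*

$$\|\hat{\mathbf u}_T-\boldsymbol\Lambda_n\mathbf u^\circ_T\|=O_{\rm P}(n^{-1/2}),\qquad \frac1T\sum_{t=2m}^T\|\hat{\mathbf u}_t-\boldsymbol\Lambda_n\mathbf u^\circ_t\|^2=O_{\rm P}(n^{-1}).$$

See Appendix D for the proof.

A long sample is still needed for the responses of a given unit, but an identification scheme is not. Let $\check{\mathbf u}_t$ be $\hat{\mathbf u}_t$ with each coordinate rescaled to unit mean square over $2m\le t\le T$. Estimate the $k$-th coefficient $\mathbf b_{i,k}$ of $\mathbf b_i(L)$ by

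$$\hat{\mathbf b}_{i,k}=T^{-1}\sum_{t=2m+k}^Tx_{it}\check{\mathbf u}_{t-k}'.$$

Let $\mathbf b^{\rm obs}_{i,k}$ be the same statistic computed from the true shocks.

**Proposition 8** *In addition to Assumptions 1 through 4, let $\mathbf u_t$ be i.i.d. with mean zero, identity covariance matrix and finite fourth moments. As $n,T\to\infty$,*

$$\hat{\mathbf b}_{i,k}\boldsymbol\Lambda_n-\mathbf b^{\rm obs}_{i,k}=O_{\rm P}(n^{-1/2}),\qquad \hat{\mathbf b}_{i,k}\boldsymbol\Lambda_n-\mathbf b_{i,k}=O_{\rm P}(n^{-1/2}+T^{-1/2}).$$

PROOF. The sample mean squares of the $u^\circ_{ft}$ converge to positive limits, so rescaling preserves the mean square bound of Proposition 7. The Cauchy–Schwarz inequality gives the first statement. Next, $T^{-1}\sum_tx_{it}\mathbf u_{t-k}'$ and $T^{-1}\sum_tu_{ft}^2$ have variances $O(T^{-1})$. Hence $\mathbf b^{\rm obs}_{i,k}-\mathbf b_{i,k}=O_{\rm P}(T^{-1/2})$. $\square$

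Thus, when $T/n\to0$, inference on the structural responses is asymptotically the same as if the structural shocks were observed.

## 4 Scope of the results

The next proposition shows that the rate is optimal and that heterogeneity cannot be dropped. It also separates two roles of heterogeneity. Variation of the poles across *units* removes the need for a long sample. Variation across *shocks* removes the rotation.

**Proposition 9** *In (i) and (ii), let all $u_{ft}$ and $\xi_{it}$ be independent standard normal variables.*

*(i) Under Assumption 2, let $T_0<t\le T$ and let $\tilde{\mathbf u}_t$ be any estimator, possibly depending on the true filters. Then*

$$P\Big(\min_{\boldsymbol\Lambda}\|\tilde{\mathbf u}_t-\boldsymbol\Lambda\mathbf u^\circ_t\|\le\epsilon n^{-1/2}\Big)\le C\epsilon^q,$$

*where the minimum is over signed permutations and $C$ does not depend on $n$, $T$ or $\epsilon$.*

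*(ii) In (1.2), let $q=1$ and $\alpha_i=\alpha$ for all $i$. For fixed $T\ge T_0$, no estimator of $(u_t^\circ)_{t\in\tau}$ is consistent, up to sign, at two different values of $\alpha$.*

*(iii) Let $\chi_{it}=D_i(L)^{-1}\mathbf N_i(L)\mathbf u_t$, where the scalar polynomial $D_i$ has degree at most $p$, with $p\ge1$ and $D_i(0)=1$, and $\mathbf N_i$ is an unrestricted row of degree at most $s$. Let Assumptions 1 through 4 hold, with $\vartheta_i$ the coefficients of $(D_i,\mathbf N_i)$. Then the conclusion of Proposition 6 holds.*

PROOF. (i) Condition on the data and on the shocks at all dates other than $t$. Then $\mathbf u_t$ is Gaussian, with precision matrix at most $\mathbf I+\sum_{i\le n}\sum_k\mathbf b_{i,k}'\mathbf b_{i,k}\le Cn\mathbf I$. So the conditional density of $\mathbf u_t^\circ$ is at most $Cn^{q/2}\prod_f\sigma_f$. Integrate it over $2^qq!$ balls of radius $\epsilon n^{-1/2}$, and use $E\prod_f\sigma_f\le1$.

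(ii) Put $F_t=(1-\alpha L)^{-1}u_t$. The law of the data given $F_1,\dots,F_T$ does not depend on $\alpha$. The laws of $(F_1,\dots,F_T)$ for two values of $\alpha$ are equivalent and do not depend on $n$. Convergence in probability under one value therefore implies the same convergence under the other. But the two paths $(F_t-\alpha F_{t-1})_{t\in\tau}$ are almost surely not proportional.

(iii) Appendices A, B and C use the factorization $D=d_1\cdots d_q$ only in passing from (B.3) to (B.4). When $\mathbf N$ is unrestricted, (B.4) follows from (B.3) by taking $\mathbf N=z^l\mathbf e_f'$. $\square$

The class in (iii) is invariant under constant linear transformations of the shocks, so the matrix $\mathbf H_n$ cannot be removed there.

## 5 Conclusions

An infinite-dimensional factor space has been regarded as a form of generality that is paid for with spectral estimation and slower rates. In the rational model, the heterogeneity responsible for the infinite dimension is itself a source of information. Every unit satisfies a difference equation of its own, driven by the same shocks. A large cross-section of such equations determines the shocks individually, at the rate available when the filters are known, from a bounded number of periods.

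We have not determined the smallest $T$ for which this rate is attainable. The gap between $T_1$ and $T_0$ suggests that our bound can be reduced substantially. Efficient estimation, limit distributions and data-driven choice of the degrees are left open.

# Appendix

## A Preliminary lemmas

Call $\vartheta$ *regular* if $D$ has $p$ distinct roots $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_p)$ and $\sum_fN_f(\zeta_k)\ne0$ for all $k$. Regular points are dense in $\Theta$, and the other points lie in the zero set of a non-zero polynomial. The unit vectors of $\mathbb R^q$ are denoted by $\mathbf e_f$.

A *history* is a sequence $h=(\mathbf h_0,\mathbf h_1,\dots)$ in $\mathbb R^q$ with finite norm $\sum_l\rho^l\|\mathbf h_l\|$. It acts on a row $\mathbf a(z)=\sum_l\mathbf a_lz^l$ by $h(\mathbf a)=\sum_l\mathbf a_l\mathbf h_l$. The history of date $t$ is $h^t=(\mathbf u_t,\mathbf u_{t-1},\dots)$.

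Given $\vartheta$, to *apply $h$ to a variable $z$* of a polynomial means to replace each power $z^l$, $l\ge0$, by $h(z^l\mathbf b)$. Applying $h^{t_j}$ to $z_j$ for all $j$ turns $P$ into $P(L_1,\dots,L_k)\prod_j\chi_{t_j}(\vartheta)$. The result of such operations is multilinear and continuous in the histories, and continuous in $\vartheta$. It is a polynomial in $\vartheta$ when the histories have finite support.

**Lemma 1** *Let $\vartheta$ be regular. Let $P$ be a polynomial, possibly in further variables, that is symmetric in $\mathbf z=(z_1,\dots,z_p)$ and of degree at most $d$ in each of $z_1,\dots,z_p$. Suppose that the first $d+\kappa$ terms of $h_1,\dots,h_p$ vanish. Then applying $h_j$ to $z_j$, $j=1,\dots,p$, turns $P\,V(z_0,\mathbf z)$ into*

$$P|_{\mathbf z=\boldsymbol\zeta}\ D(z_0)\,\Delta,\qquad\text{where }\ \Delta=\det\big(h_j(z^l\mathbf b)\big)_{j,l=1}^p .$$

PROOF. Consider the functional $A\mapsto h_j(A\mathbf b)$ on polynomials of degree at most $d+p$. If $A$ is a multiple of $D$, then $A\mathbf b$ is a polynomial row of degree at most $d+s$, and the functional vanishes. It is therefore a linear combination of the evaluations at $\zeta_1,\dots,\zeta_p$.

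When the $p$ functionals are applied to $PV$, the terms that use a root twice vanish because of $V$. In the remaining terms $\mathbf z$ is a permutation of $\boldsymbol\zeta$, and $P$ factors out. So we may assume that $P=1$.

We then obtain the determinant with first row $(1,z_0,\dots,z_0^p)$ and other rows $(h_j(z^l\mathbf b))_{l=0}^p$. Add to the first column the other columns, multiplied by the coefficients of $D$. Since $h_j(\mathbf N)=0$, the first column becomes $(D(z_0),0,\dots,0)'$. $\square$

Split the dates $1,\dots,T_0$ into $J+q$ consecutive blocks of length $G$. The dates in $\tau_0,\dots,\tau_p$ are the last dates of the first $J$ blocks, and $\tau$ consists of the last $q$ blocks. Given vectors $\tilde{\mathbf u}_1,\dots,\tilde{\mathbf u}_{T_0}$, let $\tilde h^t=(\tilde{\mathbf u}_t,\tilde{\mathbf u}_{t-1},\dots)$, with all terms preceding the block of $t$ replaced by zero.

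**Lemma 2** *Consider a matrix in which each row and each column carries a list, possibly empty, of dates in $\{1,\dots,T_0\}$. Let each entry be a fixed continuous multilinear function of the histories of the dates carried by its row and its column. Under Assumption 1, its rank at $(h^t)$ is almost surely at least its rank at $(\tilde h^t)$.*

PROOF. Condition on $\mathbf u_t$, $t\le0$. The minors are polynomials in $\mathbf u_1,\dots,\mathbf u_{T_0}$, which have a joint density. It is therefore enough to find one value of these vectors at which the rank is large enough.

Set $\mathbf u_t=\lambda^a\tilde{\mathbf u}_t$ on block $a$. For $t$ in that block, $\lambda^{-a}h^t\to\tilde h^t$ as $\lambda\to\infty$. Rescaling the histories only rescales rows and columns, and rank is lower semicontinuous. $\square$

We always take $\tilde{\mathbf u}_t=\mathbf e_f$ at the first date of block $J+f$, $f=1,\dots,q$, and $\tilde{\mathbf u}_t=0$ elsewhere in $\tau$. Then the $\tilde h^t$, $t\in\tau$, are a basis of the histories supported on lags $0,\dots,G-1$.

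**Lemma 3** *Under Assumption 1, for each regular $\vartheta$, the matrix with rows*

$$(\mathbf u_t'\ \cdots\ \mathbf u_{t-6m+1}'\ \ \chi_{t-1}(\vartheta)\ \cdots\ \chi_{t-p}(\vartheta)),\qquad t\in\tau,$$

*almost surely has full column rank.*

PROOF. We use Lemma 2. A null vector at $(\tilde h^t)$ consists of a polynomial row $\mathbf P$ of degree less than $6m$ and a polynomial $A$ of degree less than $p$, such that $\mathbf P+zA\mathbf b=O(z^G)$. The row $D\mathbf P+zA\mathbf N$ has degree less than $G$, so it is zero. Evaluating it at the roots of $D$ gives $A=0$, and then $\mathbf P=0$. $\square$

## B Proof of Proposition 5

Write $e=m-\kappa$ for the degree of $\Pi_{2p+2}$ in each variable.

(i) The first $m$ terms of the histories $h_j=\sum_{t\in\tau_j}w_{jt}h^t$ vanish. Apply $h_1,\dots,h_p$ to the variables $z_1,\dots,z_p$ of $\Phi$, and the histories of a given column to the starred variables. This leaves a polynomial $A(z_0)$.

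For regular $\vartheta$, Lemma 1 shows that $A\mathbf b$ is a polynomial row of degree at most $e+s=m-1$. Its Taylor coefficients are continuous in $\vartheta$, so the same holds throughout $\Theta$. Thus $h^t(A\mathbf b)$ is a linear function of $\mathbf U_t$, with coefficients that are continuous in $\vartheta$ and do not depend on $t$. Integration with respect to $\mu$ gives (i).

(ii) By (i), $\mathbf w_0\otimes\mathbf w$ is a left null vector of $\mathbf M(\mu)$. It is enough to prove that, almost surely,

$$\operatorname{rank}\mathbf M(\mu)\ge(r+1)^{p+1}-1. \tag{B.1}$$

Indeed, (B.1) makes each $\mathbf w_j$ unique up to sign, so that $\{\mathbf U_t,t\in\tau_j\}$ spans $\mathbb R^r$. It also implies that the $r+1$ vectors $\mathbf K(\mu)\mathbf U_t$, $t\in\tau_0$, satisfy only one linear relation, so that $\mathbf K(\mu)$ has rank $r$. We prove (B.1) through Lemma 2, in four steps.

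*(a) Choice of the histories.* Let $\delta_1,\dots,\delta_r$ be a basis of the histories supported on lags $0,\dots,m-1$, and let $\delta_0=0$. Let $h_{ja}$ equal $(1,\dots,1)'$ at lag $3mn_{ja}<G$, and zero at all other lags. To the date $n_{ja}G$ we assign the history

$$h_{ja}+\epsilon\delta_a .$$

The rows of the resulting matrix are indexed by $\mathbf a=(a_0,\dots,a_p)\in\{0,\dots,r\}^{p+1}$. This matrix is a polynomial in $\epsilon$. Its constant term vanishes by the argument in (i), because the first $m$ terms of every $h_{ja}$ vanish. It thus suffices to prove (B.1) for the coefficient of $\epsilon$. Let $(\omega_{\mathbf a})$ be a left null vector of that coefficient. We show that $\omega_{\mathbf a}=0$ for every $\mathbf a\ne0$.

Let $\nu=(j,(a_l)_{l\ne j})$ range over the choices of one position $j$ and of indices in the other $p$ positions. Let $\Delta_\nu$ be the determinant of Lemma 1 for the histories $(h_{la_l})_{l\ne j}$, and define the history

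$$\ell_\nu=(-1)^j\sum_{a_j=1}^r\omega_{\mathbf a}\delta_{a_j}.$$

Our claim is that $\ell_\nu=0$ for all $\nu$.

*(b) Removal of the integral.* Write

$$\Pi_{2p+2}(z,\boldsymbol\zeta,z^*,\boldsymbol\zeta)=\sum_{k,k^*=0}^{e/\kappa}\pi_{kk^*}(\boldsymbol\zeta)\,z^{\kappa k}(z^*)^{\kappa k^*}.$$

Each $\pi_{kk^*}$ is a symmetric polynomial in $\zeta_1^\kappa,\dots,\zeta_p^\kappa$, of degree at most $2e$ in each root. For regular $\vartheta$, put

$$R_{k^*}(\vartheta)=\sum_\nu\Delta_\nu\sum_k\pi_{kk^*}(\boldsymbol\zeta)\,\ell_\nu(z^{\kappa k}\mathbf N).$$

Let $\mathcal F$ be the linear span of the functions $\Delta_\nu\,\varphi(\boldsymbol\zeta)N_{f,l}$. Here $N_{f,l}$ is the coefficient of $z^l$ in $N_f$, and $\varphi$ is any real symmetric polynomial of degree at most $2e$ in each variable. Lemma 1 with $P=\varphi$, evaluated at $z_0=0$, shows that $\Delta_\nu\varphi(\boldsymbol\zeta)$ is a polynomial in $\vartheta$. So $\mathcal F$ consists of real polynomials in $\vartheta$. Clearly $R_{k^*}\in\mathcal F$.

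Apply to the unstarred variables of $\Phi$ the first-order part of the row histories, combined with the weights $\omega_{\mathbf a}$. By Lemma 1 and the antisymmetry of $V$, this gives

$$V(z_0^*,\mathbf z^*)\sum_\nu\Delta_\nu\,\ell_\nu\big(\Pi_{2p+2}(\,\cdot\,,\boldsymbol\zeta,z_0^*,\mathbf z^*)\,\mathbf N(\cdot)\big). \tag{B.2}$$

Since $\omega$ is a null vector, applying to the starred variables any histories supported on lags below $G$, and integrating with respect to $\mu$, gives zero. This remains true if (B.2) is first multiplied by $\varphi(\mathbf z^*)$, because multiplication by a monomial only shifts the histories towards lag zero.

Take the histories of some $\nu^*$ for $\mathbf z^*$. Their first $3m\ge3e+\kappa$ terms vanish, so Lemma 1 applies again. What remains is a history supported on lags below $G$, acting on the row

$$\Delta_{\nu^*}\,\varphi(\boldsymbol\zeta)\sum_{k^*}R_{k^*}\,z^{\kappa k^*}\mathbf N(z).$$

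Choose the history that selects the coefficient of $z^{\kappa k^*+l}$ in entry $f$, where $l\le s$. Because $\mathbf N$ has degree less than $\kappa$, we obtain

$$\int R_{k^*}\,\Delta_{\nu^*}\,\varphi(\boldsymbol\zeta)N_{f,l}\,d\mu=0 .$$

The integrand was computed for regular $\vartheta$, but the identities used are between polynomials in $\vartheta$ and so hold everywhere.

Thus $R_{k^*}$ is orthogonal to $\mathcal F$ in $L^2(\mu)$, and in particular to itself. By Assumption 3, $R_{k^*}$ is the zero polynomial.

*(c) Separation of the indices $\nu$.* Restrict attention to real roots $\zeta_c=1/\alpha_c$, $c=1,\dots,p$. The $\alpha_c$ and the numerator coefficients vary freely in an open set. By partial fractions, $\sum_fb_f(z)$ is a polynomial of degree at most $s$ plus $\sum_c\gamma_c/(1-\alpha_cz)$, where $\gamma_c\ne0$ by regularity. Hence, for $1\le l\le p$,

$$h_{ja}(z^l\mathbf b)=\sum_c\gamma_c\,\alpha_c^{3mn_{ja}-l}.$$

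It follows that $\Delta_\nu$ is the product of a non-zero factor independent of $\nu$ and of

$$W_\nu=\det\big(\alpha_c^{3mn_{la_l}}\big)_{l\ne j,\ c\le p}.$$

The exponents of the monomials of $W_\nu$ are multiples of $3m$, and different $\nu$ have no monomial in common.

The factor that multiplies $\Delta_\nu$ in $R_{k^*}$ is a Laurent polynomial in the $\alpha_c$, with exponents between $-2e$ and $1$. Since $2e+1<3m$, terms with different $\nu$ cannot cancel. Therefore, identically,

$$\sum_k\pi_{kk^*}(\boldsymbol\zeta)\,\ell_\nu(z^{\kappa k}\mathbf N)=0\qquad\text{for all }\nu,k^*. \tag{B.3}$$

*(d) Separation of the lags.* The left-hand side of (B.3) is linear in the numerators. Take $c_f=z^{l_1}$, with $l_1\le s_1$, and the other numerators equal to zero. Then

$$\mathbf N=z^{l_1}\prod_c(1-\alpha_cz)\,\mathbf e_f',$$

the product being over the $(q-1)s_2$ roots that do not belong to $d_f$.

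If $q=1$ the product is empty. If $q\ge2$, then $\kappa\ge2$, and the terms of the expanded product have distinct exponent vectors modulo $\kappa$, whereas the exponents in $\pi_{kk^*}$ are multiples of $\kappa$. In both cases (B.3) holds term by term. This gives

$$\sum_k\pi_{kk^*}(\boldsymbol\zeta)\,\ell_\nu(z^{\kappa k+l}\mathbf e_f')=0\qquad\text{for all }k^*,\ f\ \text{and}\ 0\le l\le s. \tag{B.4}$$

In this polynomial identity set all roots equal to $y$, multiply by $y^{\kappa k^*}$, and sum over $k^*$. The multiplier of $\ell_\nu(z^{\kappa k+l}\mathbf e_f')$ becomes the coefficient of $z^{\kappa k}$ in

$$\Pi_{2p+2}(z,y,\dots,y)=\Pi_{2p+1}(y,\dots,y)\prod_{\emptyset\ne S\subseteq\{1,\dots,2p+1\}}\big(1-z^\kappa y^{\kappa|S|}\big).$$

Up to sign and a common non-zero factor, this coefficient is the $k$-th elementary symmetric function of the monomials $y^{\kappa|S|}$. Its degree increases strictly with $k$, so these coefficients are linearly independent.

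Hence $\ell_\nu(z^{\kappa k+l}\mathbf e_f')=0$ for all $k,l,f$. The exponents $\kappa k+l$ cover all lags $0,\dots,m-1$, so $\ell_\nu=0$. $\square$

## C Proof of Proposition 6

Let $\bar u_*=\max_{1\le t\le T_0}\bar u_t$. All the $O_{\rm U}$ statements are proved with

$$Y_{nt}=\bar u_t+n^{1/2}\,\|\hat{\mathbf M}_t-\mathbf M_t(\mu_n)\|\,/\,\bar u_*^{2p+1}.$$

By Proposition 4, $\sup_{n,t}EY_{nt}^2<\infty$.

A sequence is bounded in probability if every subsequence has a further subsequence that is. We may therefore assume that $\mu_n\to\mu$. By Assumption 3, the support of $\mu$ contains a regular point $\vartheta^*$. By Fatou's lemma, we may also argue conditionally on a path of the shocks for which Proposition 5 holds for $\mu$ and Lemma 3 holds for $\vartheta^*$. These conventions are kept in Appendix D.

We repeatedly use the following fact (Davis and Kahan, 1970). Suppose that two symmetric matrices of fixed size differ by $O_{\rm P}(n^{-1/2})$, and that a group of eigenvalues of one is separated from the others by a gap bounded away from zero in probability. Then any orthonormal basis of the corresponding eigenspace of one matrix is within $O_{\rm P}(n^{-1/2})$ of such a basis for the other.

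*Step 1.* By Proposition 4, $\hat{\mathbf M}-\mathbf M(\mu_n)=O_{\rm P}(n^{-1/2})$. By Proposition 5(i), $\mathbf w_0\otimes\mathbf w$ is an exact left null vector of $\mathbf M(\mu_n)$ for every $n$. Since $\mathbf M(\mu_n)\to\mathbf M(\mu)$, Proposition 5(ii) shows that the other eigenvalues of $\mathbf M(\mu_n)\mathbf M(\mu_n)'$ are eventually bounded away from zero. Hence $\hat{\mathbf w}=\pm\mathbf w+O_{\rm P}(n^{-1/2})$. No rate for the convergence of $\mu_n$ is needed.

As $\|\mathbf M_t(\mu_n)\|\le C\bar u_t\bar u_*^{2p+1}$, it follows that

$$\hat{\mathbf M}_t'\hat{\mathbf w}=\pm\mathbf K(\mu_n)\mathbf U_t+O_{\rm U}(n^{-1/2}).$$

Now $\mathbf K(\mu_n)$ converges to a matrix of rank $r$, and $\{\mathbf U_t,t\in\tau_0\}$ spans $\mathbb R^r$. So $\hat{\mathbf P}$ is within $O_{\rm P}(n^{-1/2})$ of an orthonormal basis of the range of $\mathbf K(\mu_n)$. With $\mathbf K_n=\pm\hat{\mathbf P}'\mathbf K(\mu_n)$, we obtain

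$$\hat{\mathbf F}_t=\mathbf K_n\mathbf U_t+O_{\rm U}(n^{-1/2}),\qquad \|\mathbf K_n\|+\|\mathbf K_n^{-1}\|=O_{\rm P}(1). \tag{C.1}$$

*Step 2.* By Lemma 3, the only linear relations among the coordinates of $(\mathbf U_{t-m+1}'\ \mathbf U_t')$ that hold on $\tau$ are those equating the two copies of $\mathbf u_{t-m+1}$. By (C.1), the matrix of Step 2 is within $O_{\rm P}(n^{-1/2})$ of the matrix obtained by replacing $\hat{\mathbf F}_t$ with $\mathbf K_n\mathbf U_t$. The latter has a $q$-dimensional null space, and its other eigenvalues are bounded away from zero in probability.

Thus $(\hat{\mathbf A}\ \hat{\mathbf A}^*)=(\mathbf A\ \mathbf A^*)+O_{\rm P}(n^{-1/2})$, where $(\mathbf A\ \mathbf A^*)$ has orthonormal rows and

$$\mathbf A\mathbf K_n=(\mathbf H_n\ 0\ \cdots\ 0),\qquad \mathbf A^*\mathbf K_n=-(0\ \cdots\ 0\ \mathbf H_n)$$

for some $\mathbf H_n$. The singular values of $\sqrt2\,\mathbf H_n$ lie between the extreme singular values of $\mathbf K_n$. The conclusion follows from (C.1) and $\|\mathbf U_t\|\le C\bar u_t$. $\square$

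## D Proof of Proposition 7

For $q=1$ the result follows from Proposition 6 by rescaling. Let $q\ge2$, write $\mathbf H=\mathbf H_n$, and let $\mathbf g_f'$ be the $f$-th row of $\mathbf H^{-1}$.

Define $\mathbf R$ and $\mathbf a_{fl}$ like $\hat{\mathbf R}$ and $\hat{\mathbf a}_{fl}$, with $\mathbf H\mathbf u_t$ in place of $\hat{\mathbf v}_t$. The projector $\mathbf R$ does not depend on $\mathbf H$. Let $Q_\vartheta(\mathbf B)$ be (3.2) computed with $\mathbf R$, $\mathbf a_{fl}$ and the single series $\chi_t(\vartheta)$. It is continuous in $\vartheta$. By Propositions 4 and 6 and Lemma 3, the coefficients of $\hat Q$ differ by $O_{\rm P}(n^{-1/2})$ from those of $Q_n=\int Q_\vartheta\,d\mu_n$.

**Lemma 4** *Let $\boldsymbol\beta$ have coordinates $\beta_f=\mathbf g_f'\mathbf B\mathbf g_f$. Then $Q_n(\mathbf B)=\boldsymbol\beta'\boldsymbol\Gamma_n\boldsymbol\beta$, where $\boldsymbol\Gamma_n$ converges to a positive definite matrix.*

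PROOF. Let $\vartheta$ be regular. Write $\mathbf R=\sum_\iota\mathbf o_\iota\mathbf o_\iota'$ with orthonormal $\mathbf o_\iota$. The first $6m$ terms of each history $\sum_{t\in\tau}o_\iota(t)h^t$ vanish.

Apart from the two Vandermonde factors, the polynomials $\Psi_{a,b}$ in (3.2) are symmetric in $\mathbf z$ and in $\mathbf z^*$. Their degree in each of these variables is at most

$$d=(4m-\kappa)+(m/4-\kappa)+2(p-1+2s)+1 .$$

Since $2p\le m/4$ and $4s\le m/2$, we have $d+\kappa\le5m$. So Lemma 1 applies to both groups of variables.

Let $\mathbf Y$ have rows $(\chi_{t-1}(\vartheta)\cdots\chi_{t-p}(\vartheta))$, $t\in\tau$. By the Cauchy–Binet formula, the sum of $\Delta^2$ over all $p$-tuples of the $\mathbf o_\iota$ is $p!\det(\mathbf Y'\mathbf R\mathbf Y)$. Moreover, $\prod_k(\zeta_k-y)=D(y)\prod_k\zeta_k$. The summation over $\mathbf t$ and $\mathbf t^*$ in (3.2) therefore turns $\Psi_{a,b}$ into

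$$p!\det(\mathbf Y'\mathbf R\mathbf Y)\Big(\prod_k\zeta_k\Big)^2\,\Pi_{2p}(\boldsymbol\zeta,\boldsymbol\zeta)\,\psi_a(\boldsymbol\zeta)\psi_b(\boldsymbol\zeta)\,\Pi_{2p+4}(\mathbf y,\boldsymbol\zeta,\boldsymbol\zeta)\prod_{c=1}^4D(y_c).$$

Multiplication by $\mathbf b(y_c)$ gives a polynomial of degree less than $4m$ in $y_c$. Among its first $6m$ terms, the history $\sum_ta_{fl}(t)h^t$ has only one that is non-zero, namely $\mathbf H^{-1}\mathbf e_f$ at lag $l$. Since $l\le s<\kappa$, only the constant term $\Pi_{2p+4}(\mathbf 0,\boldsymbol\zeta,\boldsymbol\zeta)=\Pi_{2p}(\boldsymbol\zeta,\boldsymbol\zeta)$ contributes.

Carrying out the remaining summations, we get

$$Q_\vartheta(\mathbf B)=\Omega(\vartheta)\sum_{j=0}^{p-1}\Big(\sum_{k=1}^p\zeta_k^j\,\mathbf N(\zeta_k)\mathbf H^{-1}\mathbf B(\mathbf H^{-1})'\mathbf N(\zeta_k)'\Big)^2,$$

where primes denote transposition without conjugation, and

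$$\Omega(\vartheta)=p!\det(\mathbf Y'\mathbf R\mathbf Y)\Big(\Pi_{2p}(\boldsymbol\zeta,\boldsymbol\zeta)\prod_k\zeta_k\Big)^2 .$$

Let $f(k)$ be the index such that $d_{f(k)}(\zeta_k)=0$. The only non-zero entry of $\mathbf N(\zeta_k)$ is $N_{f(k)}(\zeta_k)$. Hence

$$Q_\vartheta(\mathbf B)=\Omega(\vartheta)\sum_{j=0}^{p-1}\Big(\sum_{k=1}^p\zeta_k^j\,N_{f(k)}(\zeta_k)^2\beta_{f(k)}\Big)^2=\boldsymbol\beta'\boldsymbol\Gamma(\vartheta)\boldsymbol\beta, \tag{D.1}$$

say. The inner sums, and the quantity squared in $\Omega$, are real because non-real roots occur in conjugate pairs. So $\boldsymbol\Gamma(\vartheta)$ is positive semidefinite, and it does not depend on $\mathbf H$. Taking $\mathbf B=\mathbf H\operatorname{diag}(\boldsymbol\beta)\mathbf H'$ shows that $\boldsymbol\Gamma$ extends continuously to $\Theta$, with $Q_\vartheta(\mathbf B)=\boldsymbol\beta'\boldsymbol\Gamma(\vartheta)\boldsymbol\beta$ throughout.

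By Lemma 3 and $|\zeta_k|>1$, we have $\Omega(\vartheta^*)>0$. The matrix $(\zeta_k^j)$ is non-singular, and every $f$ equals some $f(k)$. So at $\vartheta^*$ the form (D.1) vanishes only for $\boldsymbol\beta=0$. As $\vartheta^*$ is in the support of $\mu$, the limit $\int\boldsymbol\Gamma\,d\mu$ of $\boldsymbol\Gamma_n=\int\boldsymbol\Gamma\,d\mu_n$ is positive definite. $\square$

By Lemma 4, the operator associated with $Q_n$ is

$$\mathbf B\ \mapsto\ \sum_f(\boldsymbol\Gamma_n\boldsymbol\beta)_f\,\mathbf g_f\mathbf g_f'=(\mathbf H')^{-1}\operatorname{diag}(\boldsymbol\Gamma_n\boldsymbol\beta)\,\mathbf H^{-1}.$$

The image of the unit ball therefore consists of matrices $(\mathbf H')^{-1}\mathbf D\mathbf H^{-1}$, with $\mathbf D$ diagonal and $O_{\rm P}(1)$. It contains all such matrices with $\|\mathbf D\|\le c_n$, for some $c_n$ bounded away from zero in probability. The set $\hat{\mathcal E}$ is within Hausdorff distance $O_{\rm P}(n^{-1/2})$ of this image.

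Comparison with $\mathbf D=c_n\mathbf I$ shows that the smallest eigenvalue of $\hat{\mathbf S}_2$ is positive and bounded away from zero in probability. Hence

$$\hat{\mathbf S}_j=(\mathbf H')^{-1}\mathbf D_j\mathbf H^{-1}+O_{\rm P}(n^{-1/2}),\qquad j=1,2,$$

with $\mathbf D_1$, $\mathbf D_2$ and $\mathbf D_2^{-1}$ diagonal and $O_{\rm P}(1)$. Comparison with a multiple of $\operatorname{diag}(1,\dots,q)\mathbf D_2$ shows that the spacings of the eigenvalues of $\hat{\mathbf S}_1\hat{\mathbf S}_2^{-1}$ are bounded away from zero in probability. Since

$$\mathbf H'\,\hat{\mathbf S}_1\hat{\mathbf S}_2^{-1}(\mathbf H')^{-1}=\mathbf D_1\mathbf D_2^{-1}+O_{\rm P}(n^{-1/2}), \tag{D.2}$$

the same is true of the spacings of the diagonal entries of $\mathbf D_1\mathbf D_2^{-1}$.

The unit eigenvectors of the left-hand side of (D.2) are therefore within $O_{\rm P}(n^{-1/2})$ of the vectors $\pm\mathbf e_f$. As $(\mathbf H')^{-1}\mathbf e_f=\mathbf g_f$, after relabelling we have

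$$\hat{\mathbf g}_f=\pm\mathbf g_f/\|\mathbf g_f\|+O_{\rm P}(n^{-1/2}).$$

Since $\mathbf g_f'\mathbf H\mathbf u_t=u_{ft}$, Proposition 6 gives

$$\hat{\mathbf g}_f'\hat{\mathbf v}_t=\pm u_{ft}/\|\mathbf g_f\|+O_{\rm U}(n^{-1/2}).$$

The root mean square of the left-hand side over $\tau$ is $\sigma_f/\|\mathbf g_f\|+O_{\rm P}(n^{-1/2})$, which is bounded away from zero in probability. Dividing by it yields $\hat u_{ft}=\pm u^\circ_{ft}+O_{\rm U}(n^{-1/2})$. $\square$
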